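\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\wh}{\hat w}
\DeclareMathOperator{\Span}{span}

\title{When does steepest descent minimize a regularizer?\\ Euclidean versus non-Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study steepest descent with respect to an arbitrary norm on underdetermined least squares problems. This family includes sign descent, greedy coordinate descent and spectral descent, the update behind Muon. For a Euclidean norm the method finds the interpolant of least norm. We prove a converse: in dimension at least three, steepest descent minimizes a nontrivial regularizer, of any form or regularity, only if the norm is Euclidean. Likewise, among continuous update rules whose direction depends only on the direction of the gradient and reverses with it, only preconditioned gradient descent has such a regularizer. We then turn to approximate minimization. With $m$ examples, steepest descent is always within a factor $100^m$ of the least norm. For every $\ell_p$ and Schatten norm with $p\neq2$, an exponential factor is unavoidable, whichever homogeneous regularizer is used. The analysis rests on a linear representer theorem which steepest descent obeys on ill-conditioned data.
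\end{abstract}

\section{Introduction}

When many models fit the data, the optimization algorithm decides which one is learned. A standard way to describe this decision is to exhibit an {\em implicit regularizer}, a function of the parameters, independent of the data, which the output minimizes among all interpolants. For linear regression, gradient descent minimizes the Euclidean distance to the initial point, and mirror descent minimizes a Bregman divergence \citep{gunasekar}. Such a description is valuable because it lets one apply the theory of explicit regularization to an algorithm which has no penalty.

This paper is about {\em steepest descent} with respect to a general norm $\|\cdot\|$. Given examples $(x_1,y_1),\dots,(x_m,y_m)$ and the loss
\begin{equation}\label{eq:loss}
L(w)=\frac12\sum_{i=1}^m\bigl(y_i-\lb x_i,w\rb\bigr)^2,
\end{equation}
the method starts at zero and always moves along a unit vector which decreases $L$ fastest. The $\ell_1$ norm gives greedy coordinate descent, or forward stagewise regression. The $\ell_\infty$ norm gives sign descent and the spectral norm gives spectral descent. The last two are the usual idealizations of Adam and Muon \citep{balles,bernstein,muon}. We ask for which norms there is a function $\Omega$ such that the output solves
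\begin{equation}\label{eq:int}
\min\{\Omega(w):\lb x_i,w\rb=y_i,\ i=1,\dots,m\}
\end{equation}
for all data.

For classification with exponential losses, the norm itself plays this role, since steepest descent maximizes the corresponding margin \citep{gunasekar,fan}. For the square loss, \citet[Sec.~2.4]{gunasekar} considered the same candidate and found a numerical counterexample for the $\ell_{4/3}$ norm. It also fails for the $\ell_1$ norm, because forward stagewise regression differs from the Lasso \citep{efron,hastie}. These examples exclude one regularizer for particular norms. They leave open whether another regularizer works, whether some other norms behave well, and whether the failure is only by a constant factor. To our knowledge, none of these questions has been answered.

\bigskip
We first characterize the norms which have an implicit regularizer. Theorem \ref{thm:main} states that, in dimension at least three, {\em they are exactly the Euclidean norms}. Theorem \ref{thm:rules} extends this to update rules which are not assumed to come from a norm.

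Our starting point is the idea which \citet{amp} used to characterize the regularizers having a representer theorem. Problems with a single example force $\Omega$ not to decrease along certain hyperplanes, and following these hyperplanes along a path forces $\Omega$ to grow with the norm. Their differentiability assumption was removed by \citet{dinuzzo} and \citet{yu}, and \citet{schlegel} carried the argument to Banach spaces. We combine it with the observation that steepest descent has a representer theorem of its own. If the examples have very different scales, the output approaches an $m$-dimensional subspace which does not depend on the labels (Theorem \ref{thm:rep}). Rescaling the examples leaves \eqref{eq:int} unchanged, and the two constraints on $\Omega$ turn out to be compatible only for a Euclidean norm. Our last step, in which a scale-invariant counterexample makes $\Omega$ constant, follows the argument of \citet{vardi} for a ReLU neuron.

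\bigskip
We then quantify the failure. \citet{vardi} showed that a ReLU neuron minimizes the Euclidean norm up to a factor of two, and they proposed approximate regularizers as a way around impossibility results. We prove that steepest descent admits a dimension-free factor only for norms which are uniformly equivalent to Euclidean ones. For the $\ell_p$ and Schatten norms with $p\ne2$, {\em the best factor is $2^{\Theta(m)}$} once the dimension exceeds $m$. For instance, sign descent and spectral descent can miss the least norm by a factor arbitrarily close to $2^m-1$.

\subsection{Notation}

We write $\N_m=\{1,\dots,m\}$. Throughout, $E$ is a real space of finite dimension $d$, with norm $\|\cdot\|$ and closed unit ball $B$. Inputs belong to the dual space $E^*$, whose norm is $\|x\|_*=\max_{u\in B}\lb x,u\rb$. The norm is {\em Euclidean} if it is induced by some inner product. The standard norm of a coordinate space is written $|\cdot|$, and $e_1,e_2,\dots$ is the standard basis.

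Let $J(x)=\{u\in B:\lb x,u\rb=\|x\|_*\}$. If $J(x)=\{u\}$, we say that $x$ is {\em exposing} and that it {\em exposes} $u$. Since $J$ is the subdifferential of the dual norm, almost every $x$ is exposing \citep[Sec.~25]{rock}. It follows that $B$ is the closed convex hull of its exposed points. These are the sign vectors for the $\ell_\infty$ norm, the orthogonal matrices for the spectral norm on square matrices, and all unit vectors for a strictly convex norm.

\section{Descent versus Interpolation}\label{sec:descent}

By a {\em data set} we mean a list of examples $(x_i,y_i)\in E^*\times\R$, $i\in\N_m$, with linearly independent inputs. Any other consistent list has the same loss as such a list, after an orthogonal change of basis in $\R^m$. We put
\[
r(w)=\bigl(y_i-\lb x_i,w\rb\bigr)_{i\in\N_m},\qquad
g(w)=\sum_{i\in\N_m}r_i(w)x_i,\qquad
\kappa=\min_{|c|=1}\Bigl\|\sum_{i\in\N_m}c_ix_i\Bigr\|_*>0 .
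\]
Thus $L=|r|^2/2$ and $g=-\nabla L$.

\begin{definition}
Let $0<\theta\le1$. A {\em $\theta$-path} is a $1$-Lipschitz curve $w:[0,\infty)\to E$ with $w(0)=0$ which stays constant once it interpolates the data and satisfies
\[
\lb g(w(s)),w'(s)\rb\ge\theta\,\|g(w(s))\|_*\qquad\text{for almost every }s .
\]
A {\em descent path} is a $\theta$-path with $\theta=1$, that is, with $w'\in J(g(w))$.
\end{definition}

Descent paths are the trajectories of steepest descent in continuous time, parametrized by arc length, with ties broken in any way. Starting at zero is no restriction, since a translation only changes the labels.

Before a $\theta$-path interpolates, we have $\frac{d}{ds}|r|=-\lb g,w'\rb/|r|\le-\theta\kappa$. Hence it interpolates by time $s+|r(w(s))|/(\theta\kappa)$, and
\begin{equation}\label{eq:tail}
\|w(t)-w(s)\|\le\frac{|r(w(s))|}{\theta\kappa}\qquad\forall\,t\ge s .
\end{equation}
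We call its final value $\wh$ the {\em endpoint}. Integration also gives
\begin{equation}\label{eq:energy}
L(w(s))-L(w(t))\ge\theta\int_s^t\|g(w(\tau))\|_*\,d\tau\qquad\forall\,t>s>0 .
\end{equation}
Conversely, a $1$-Lipschitz curve from zero which satisfies \eqref{eq:energy}, and \eqref{eq:tail} with any positive constant in place of $\kappa$, is a $\theta$-path. Indeed, \eqref{eq:energy} can be differentiated almost everywhere, and \eqref{eq:tail} stops the curve once it interpolates. As usual in the theory of gradient flows \citep{ags}, this form is convenient for taking limits.

\begin{lemma}\label{lem:compact}
Fix a data set. If $w_n$ is a $\theta_n$-path and $\theta_n\to1$, then a subsequence converges uniformly on $[0,\infty)$ to a descent path.
\end{lemma}

\begin{proof}
All the $w_n$ are constant after a common time, so the Arzel\`a--Ascoli theorem applies. Both \eqref{eq:tail} and \eqref{eq:energy} pass to the limit.
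\end{proof}

This lemma connects descent paths to the iteration with step size $\eta>0$,
\begin{equation}\label{eq:iter}
w_0=0,\qquad w_{k+1}=w_k+\eta\,\|g(w_k)\|_*\,u_k,\qquad u_k\in J(g(w_k)).
\end{equation}
Let $K=\sum_i\|x_i\|_*^2$ and assume $\eta K<1$. On the segment from $w_k$ to $w_{k+1}$ we have $\|g(w)-g(w_k)\|_*\le\eta K\|g(w_k)\|_*$. Therefore $\lb g(w),u_k\rb\ge\theta\|g(w)\|_*$ there, with
\begin{equation}\label{eq:theta}
\theta=\frac{1-\eta K}{1+\eta K}.
\end{equation}
The polygon through the iterates thus has length at most $|r(0)|/(\theta\kappa)$. So the iterates converge, $g(w_k)\to0$, and the polygon is a $\theta$-path. In particular, letting $\eta\to0$ shows that descent paths exist.

We now come to the representer theorem. For inputs $x_1,\dots,x_m$, put $V_0=E$ and $V_k=\{w:\lb x_i,w\rb=0,\ i\in\N_k\}$.

\begin{definition}
A sequence $x_1,\dots,x_m$ is {\em regular} if it is linearly independent and each $x_k$ has a unique maximizer $u_k$ over $B\cap V_{k-1}$. Its {\em projection} $P$ is the linear projection onto $\Span\{u_k:k\in\N_m\}$ with kernel $V_m$.
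\end{definition}

The projection is well defined because the matrix $(\lb x_j,u_k\rb)$ is triangular with positive diagonal. Regular sequences are dense, since we may perturb $x_1,x_2,\dots$ in turn so that the restriction of $x_k$ to $V_{k-1}$ is exposing.

\begin{theorem}\label{thm:rep}
Let $x_1,\dots,x_m$ be regular with projection $P$. Let $v\in E$, $y_i=\lb x_i,v\rb$ and $\varepsilon>0$. There exist $a_1,\dots,a_m>0$ such that every descent path for the data $(a_ix_i,a_iy_i)$, $i\in\N_m$, satisfies $\|\wh-Pv\|\le\varepsilon$.
\end{theorem}

Widely separated weights make the path fit the examples one at a time. The same device underlies layered least squares \citep{vavasis}.

\begin{proof}
We use induction on $m$, for all spaces $E$ at once, and assume $\|x_1\|_*=1$. If $m=1$, the path runs straight to $y_1u_1=Pv$.

Let $m>1$ and $v'=v-y_1u_1\in V_1$. The restrictions of $x_2,\dots,x_m$ to $V_1$ are regular, their projection is the restriction of $P$, and $Pv=y_1u_1+Pv'$. By induction, choose $a_2,\dots,a_m$ so that every descent path in $V_1$ for the {\em reduced data} $(a_ix_i,a_i\lb x_i,v'\rb)$, $i\ge2$, ends within $\varepsilon/2$ of $Pv'$. Let $L_0$ be the loss on $E$ of the examples $(a_ix_i,a_iy_i)$, $i\geq2$, and let $g_0=-\nabla L_0$. The loss of the reduced data at $z\in V_1$ is $L_0(y_1u_1+z)$.

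For each $n\in\N$, let $w_n$ be any descent path for the full data with $a_1=\sqrt n$. It is enough to show that, along a subsequence, $\wh_n-y_1u_1$ converges to the endpoint of a descent path for the reduced data.

Put $q_n=y_1-\lb x_1,w_n\rb$, so that the loss along $w_n$ is $nq_n^2/2+L_0(w_n)$. Fix $S>0$ and let $G$ bound $\|g_0\|_*$ on the ball of radius $S$. Almost everywhere on $[0,S]$,
\[
nq_n\lb x_1,w_n'\rb+\lb g_0(w_n),w_n'\rb=\|nq_nx_1+g_0(w_n)\|_*\ge n|q_n|-G .
\]
Hence $|q_n|'\le-1+2Gn^{-1/3}$ wherever $|q_n|>n^{-2/3}$. For large $n$ this gives
\[
|q_n(s)|\le\max\bigl\{|y_1|-(1-2Gn^{-1/3})s,\ n^{-2/3}\bigr\}\qquad\forall\,s\in[0,S].
\]
Since $S$ was arbitrary,
\begin{equation}\label{eq:stiff}
n\,q_n(s)^2\to0\qquad\forall\,s>|y_1| .
\end{equation}

The constant $\kappa$ of the full data is at least its value for $n=1$. By \eqref{eq:stiff}, the loss at time $|y_1|+1$ is bounded in $n$. So all the $w_n$ are constant after a common time, and a subsequence converges uniformly to a $1$-Lipschitz curve $w$. We have $\lb x_1,w(s)\rb=y_1$ for $s\ge|y_1|$, and $\|w(|y_1|)\|\le|y_1|$. As $x_1$ exposes $u_1$, it follows that $w(|y_1|)=y_1u_1$.

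Thus $z(s)=w(|y_1|+s)-y_1u_1$ is a curve in $V_1$ which starts at zero. Because $x_1$ vanishes on $V_1$, the quantity $\|nq_nx_1+g_0(w_n)\|_*$ is at least the norm of the restriction of $g_0(w_n)$ to $V_1$. Using this and \eqref{eq:stiff}, we pass to the limit in \eqref{eq:tail} and \eqref{eq:energy} at times after $|y_1|$. We obtain the same inequalities for $z$ and the reduced data, where \eqref{eq:tail} extends to $s=0$ by continuity. Hence $z$ is a descent path for those data.
\end{proof}

The next quantity measures how far steepest descent must overshoot the least norm, however ties are broken.

\begin{definition}
Let $\Gamma_m$ be the supremum of $\inf\|\wh\|$ over all data sets which have at most $m$ examples and are interpolated by an exposed point of $B$. The infimum runs over the descent paths for the data set.
\end{definition}

\begin{corollary}\label{cor:proj}
The projection of a regular sequence of length $m$ satisfies $\|P\|\le\Gamma_m$. Every $m$-dimensional subspace of $E^*$ is the range of a projection of norm at most $\Gamma_m$. If $d\ge3$ and the norm is not Euclidean, then $\Gamma_2>1$.
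\end{corollary}

\begin{proof}
Rescaling the examples does not change the interpolants. So Theorem \ref{thm:rep} gives $\|Pv\|\le\Gamma_m$ for every exposed $v$, and hence for every $v\in B$.

The adjoint $P^*$ has the same norm and projects onto $\Span\{x_i:i\in\N_m\}$. Given any subspace of dimension $m$, approximate a basis of it by regular sequences. If $\Gamma_m<\infty$, the adjoints have a limit point. It is a projection of trace $m$ and norm at most $\Gamma_m$ which fixes the basis, as required.

By a theorem of \citet{kakutani}, a real normed space of dimension at least three is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one. Thus $\Gamma_2\le1$ would make $E^*$, and therefore $E$, Euclidean.
\end{proof}

\section{Implicit Regularizers for Steepest Descent}\label{sec:exact}

Because descent paths need not be unique, there are two ways to formalize our question.

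\begin{definition}
A function $\Omega:E\to\R$ is an {\em implicit regularizer} if, for every data set, every descent path ends at a solution of \eqref{eq:int}. It is a {\em weak implicit regularizer} if, for every data set, some descent path does.
\end{definition}

The weak notion covers any fixed tie-breaking rule, even one chosen to suit $\Omega$. A function which is constant on $E\setminus\{0\}$ and smallest at zero is an implicit regularizer for trivial reasons.

\begin{theorem}\label{thm:main}
Let $d\ge3$. There is an implicit regularizer which is not constant on $E\setminus\{0\}$ if and only if the norm is Euclidean. Moreover, if the norm is not Euclidean, every weak implicit regularizer satisfies
\begin{equation}\label{eq:flat}
\Omega(au)=\inf_{w\neq0}\Omega(w)\qquad\text{for all exposed points $u$ and all }a>0 .
\end{equation}
The negative statements use only data sets with at most two examples.
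\end{theorem}

By \eqref{eq:flat}, a sublevel set which contains a nonzero vector has convex hull $E$. So no function with bounded sublevel sets is even a weak implicit regularizer. If $\Omega$ is quasiconvex, or if the norm is strictly convex, \eqref{eq:flat} already makes $\Omega$ constant on $E\setminus\{0\}$. The hypothesis $d\geq3$ is needed: in the plane an underdetermined problem has one example, and every descent path then ends at an interpolant of least norm.

We begin with one example. If $x$ exposes $u$ and $a>0$, the only descent path for $(x,a\|x\|_*)$ ends at $au$. So every weak implicit regularizer satisfies
\begin{equation}\label{eq:geom}
\Omega(au+p)\ge\Omega(au)\qquad\text{whenever $x$ exposes $u$, $a>0$ and }\lb x,p\rb=0 .
\end{equation}
For a Euclidean norm this is, away from the origin, the condition of \citet[Lemma 3.1]{amp}. The next lemma is a discrete form of their path argument. It is close to the results of \citet{schlegel}, but uses only exposing functionals, so that ties play no role.

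\begin{lemma}\label{lem:path}
Let $d\ge2$ and let $\Omega$ satisfy \eqref{eq:geom}. Let $u$ be exposed, $w\in E$ and $0<b<\|w\|$. There exists $a>b$ such that $\Omega(tau)\le\Omega(tw)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $x_0$ expose $u$. The set of $x$ with $\lb x,w\rb>b\|x\|_*$ is open and nonempty. Almost every $x$ in it is not a multiple of $x_0$ and makes $(1-\tau)x_0+\tau x$ exposing for all rational $\tau\in(0,1]$. Fix such an $x$, and let $\delta>0$ be the minimum of the dual norm on the segment from $x_0$ to $x$.

For $n\in\N$ and $0\le i\le n$, let $x_i=x_0+\frac in(x-x_0)$ expose $u_i$. For $i<n$ put $\varepsilon_i=\lb x_i,u_i-u_{i+1}\rb\ge0$. Since also $\lb x_{i+1},u_{i+1}-u_i\rb\ge0$, we have
\[
\sum_{i<n}\varepsilon_i\le\sum_{i<n}\lb x_{i+1}-x_i,u_{i+1}-u_i\rb
=\frac1n\lb x-x_0,u_n-u_0\rb\le\frac2n\|x-x_0\|_* .
\]
Define $a_n=\lb x,w\rb/\|x\|_*$ and, going backwards, $a_i=a_{i+1}(1-\varepsilon_i/\|x_i\|_*)$. The number $a_n$ exceeds $b$ and does not depend on $n$. So for large $n$ all the $a_i$ are positive and
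\[
a_0\ge a_n\Bigl(1-\frac{2\|x-x_0\|_*}{\delta n}\Bigr)>b .
\]
By construction, $\lb x_i,a_{i+1}u_{i+1}-a_iu_i\rb=0$ and $\lb x_n,w-a_nu_n\rb=0$. Thus \eqref{eq:geom} gives
$\Omega(ta_0u_0)\le\dots\le\Omega(ta_nu_n)\le\Omega(tw)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose the norm is Euclidean, and use its inner product to identify $E^*$ with $E$. Every descent path stays in the span of the inputs, so it ends at the interpolant of least norm. Thus the norm is an implicit regularizer.

Now suppose the norm is not Euclidean and let $\Omega$ be a weak implicit regularizer. By Corollary \ref{cor:proj}, there are $\gamma>1$ and a data set with at most two examples, interpolated by an exposed point $v$, for which $\inf\|\wh\|>\gamma^2$. Multiplying the labels by $a>0$ replaces each descent path $w(s)$ by $aw(s/a)$. One of the new paths ends at a solution of \eqref{eq:int}, and $av$ is an interpolant. Therefore
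\begin{equation}\label{eq:up}
\forall\,a>0\quad\exists\,w'\in E:\qquad\|w'\|>\gamma^2a\quad\text{and}\quad\Omega(w')\le\Omega(av).
\end{equation}

Fix $w\ne0$. Lemma \ref{lem:path} gives $a>\|w\|/\gamma$ with $\Omega(av)\le\Omega(w)$. Then \eqref{eq:up} gives $w'$ with $\|w'\|>\gamma\|w\|$ and $\Omega(w')\le\Omega(w)$. Repeating this step, we find such vectors $w'$ of arbitrarily large norm.

Let $u$ be exposed and $a>0$. Applying Lemma \ref{lem:path} to these $w'$, we obtain arbitrarily large $a'$ with $\Omega(a'u)\le\Omega(w)$. Lemma \ref{lem:ray} in the appendix shows that $\Omega(au)\le\Omega(a'u)$ for all sufficiently large $a'$. Hence $\Omega(au)\le\Omega(w)$, which proves \eqref{eq:flat}.

Finally, let $\Omega$ be an implicit regularizer and $w\ne0$. Choose $x$ with $\|x\|_*=1$ and $\lb x,w\rb=\|w\|$. The segment from $0$ to $w$ is a descent path for the example $(x,\|w\|)$. Some positive multiple of an exposed point also interpolates this example. By \eqref{eq:flat}, $\Omega(w)$ equals the infimum of $\Omega$ over $E\setminus\{0\}$.
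\end{proof}

A positive step size does not help, even if $\Omega$ may depend on it.

\begin{corollary}\label{cor:step}
Let $d\geq3$, let the norm be non-Euclidean and fix $\eta>0$. Suppose that, for every data set with $\eta K<1$, some run of \eqref{eq:iter} converges to a solution of \eqref{eq:int}. Then \eqref{eq:flat} holds.
\end{corollary}

\begin{proof}
The proof of \eqref{eq:flat} used only \eqref{eq:geom} and \eqref{eq:up}. Multiplying all examples by a constant $c>0$ changes neither the interpolants nor the $\theta$-paths, and it sends the value \eqref{eq:theta} to one as $c\to0$. For a single input which exposes $u$, the iterates stay on the line through $u$, which gives \eqref{eq:geom}. For the data behind \eqref{eq:up}, Lemma \ref{lem:compact} shows that every run has a limit of norm greater than $\gamma^2a$ once $c$ is small.
\end{proof}

\section{General Update Rules and Approximate Regularizers}\label{sec:general}

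There are two natural ways to try to escape Theorem \ref{thm:main}. One may use an update rule which does not come from a norm, or ask for minimization only up to a factor. We treat them in turn.

\subsection{Characterization of Scale-Free Rules}

Call $\Phi:\R^d\setminus\{0\}\to\R^d$ a {\em scale-free rule} if it is continuous, $\lb x,\Phi(x)\rb>0$, and $\Phi(ax)$ is a multiple of $\Phi(x)$, for all $x\ne0$ and $a\ne0$. The speed is irrelevant, so we normalize $|\Phi|=1$. By compactness, $\lb x,\Phi(x)\rb\ge c|x|$ for some $c>0$. The {\em trajectories} of the rule solve $w'=\Phi(g(w))$ with $w(0)=0$. They exist by Peano's theorem and, as in Section \ref{sec:descent}, they interpolate in finite time. There we stop them.

\begin{theorem}\label{thm:rules}
Let $d\ge3$ and let $\Phi$ be a scale-free rule. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a function $\Omega$, not constant on $\R^d\setminus\{0\}$, such that for every data set some trajectory ends at a solution of \eqref{eq:int}.
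\item[(b)] There is a symmetric positive definite matrix $M$ such that $\Phi(x)$ is a positive multiple of $Mx$ for all $x\neq0$.
\end{enumerate}
\end{theorem}

The proof builds a norm from chains of single-example problems, in the manner of the construction of a convex potential from a cyclically monotone map \citep[Sec.~24]{rock}.

\begin{proof}
Under (b), the rule is steepest descent for the Euclidean norm $\lb w,M^{-1}w\rb^{1/2}$, which gives (a).

Assume (a). For nonzero $w,w'$, write $w\to w'$ if there is $x$ such that $w$ is a multiple of $\Phi(x)$ and $\lb x,w'\rb=\lb x,w\rb$. In that case the only trajectory for the example $(x,\lb x,w\rb)$ ends at $w$, so $\Omega(w)\le\Omega(w')$. Let $\Rightarrow$ be the transitive closure of $\to$. Both relations are preserved when the two vectors are multiplied by the same nonzero scalar. On the unit sphere $\Phi$ is homotopic to the identity, and hence onto. We claim that, for all $w,w'\ne0$,
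\begin{enumerate}
\item[(i)] $w\Rightarrow\lambda w$ for every $\lambda\ge1$;
\item[(ii)] $w\Rightarrow\lambda w'$ for some $\lambda>0$.
\end{enumerate}
We may assume $w=\Phi(x)$ with $|x|=1$. The continuous function
\[
f(z)=\frac{\lb x,\Phi(z)\rb\,\lb z,\Phi(x)\rb}{\lb x,\Phi(x)\rb\,\lb z,\Phi(z)\rb}
\]
equals one at $z=x$ and vanishes when $z\perp\Phi(x)$. So $f(z)=1/\lambda$ for some $z$. Then $w\to a\Phi(z)\to\lambda w$ with $a=\lb x,\Phi(x)\rb/\lb x,\Phi(z)\rb$, which proves (i). Next, any unit vector $w'$ with $|w'-w|<c$ has $\lb x,w'\rb>0$, so $w\to\lambda w'$ for some $\lambda>0$. Finitely many such steps join any two points of the sphere, which proves (ii).

Suppose that $w\Rightarrow\mu w$ for some $w$ and some $\mu$ with $|\mu|<1$. Then $w\Rightarrow\mu^{2k}w$ for all $k$, and (i) gives $w\Rightarrow\lambda w$ for all $\lambda>0$. By (ii), both $w\Rightarrow w'$ and $w'\Rightarrow w$ hold for every $w'\ne0$. This makes $\Omega$ constant on $\R^d\setminus\{0\}$, contrary to (a). So there is no such $\mu$.

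Fix $v\ne0$ and define
\[
\|w\|=\inf\{|\lambda|:w\Rightarrow\lambda v\},\qquad\|0\|=0 .
\]
This function is absolutely homogeneous and does not decrease along $\Rightarrow$. We have just shown that $\|v\|=1$, so by (ii) it is finite and positive away from zero. If $\lb x,w\rb\ne0$, then $\frac{\lb x,w\rb}{\lb x,\Phi(x)\rb}\Phi(x)\to w$. Therefore
\[
\|w\|\ge\frac{\|\Phi(x)\|}{\lb x,\Phi(x)\rb}\,|\lb x,w\rb|\qquad\forall\,w\in\R^d,\ x\neq0,
\]
with equality when $w$ is a multiple of $\Phi(x)$. Since $\Phi$ is onto the sphere, $\|\cdot\|$ is a maximum of linear functionals, and hence a norm. The same inequality says that $\Phi(x)/\|\Phi(x)\|\in J(x)$. Thus the trajectories, reparametrized, are descent paths for this norm, and $\Omega$ is a weak implicit regularizer.

If the norm were not Euclidean, \eqref{eq:flat} would hold. Every $w\neq0$ satisfies $w\to au$ for some exposed $u$ and $a>0$, so $\Omega$ would be constant on $\R^d\setminus\{0\}$. Hence the norm is Euclidean, and (b) follows.
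\end{proof}

\subsection{Minimization up to a Factor}

To speak of factors we must fix the scale of the regularizer. We call $\Omega$ {\em homogeneous} if $\Omega(aw)=|a|\Omega(w)$ for all $a\in\R$, and $\Omega(w)>0$ for $w\ne0$. This includes all norms and quasi-norms. The next result shows that no homogeneous regularizer improves on the norm itself by more than a fixed power.

\begin{theorem}\label{thm:approx}
Let $\Omega$ be homogeneous. Suppose that, for every data set with at most $m$ examples, some descent path satisfies $\Omega(\wh)\le C\,\Omega(w)$ for all interpolants $w$. Then $\Gamma_m\le6C^3$.
\end{theorem}

\begin{proof}
If $x$ exposes $u$, the single example $(x,\lb x,w\rb)$ gives
\begin{equation}\label{eq:one}
|\lb x,w\rb|\,\Omega(u)\le C\,\|x\|_*\,\Omega(w)\qquad\forall\,w\in E .
\end{equation}
Let $v$ be exposed by $x_0$, where $\|x_0\|_*=1$, and let $w\ne0$. Choose $z$ with $\|z\|_*=1$ and $|\lb z,w\rb|=\|w\|$, with the sign for which $|\lb3x_0+z,w\rb|\ge\|w\|$. For small $\varepsilon>0$, take $x$ within $\varepsilon$ of $3x_0+z$ which exposes a point $u$. Then
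\[
\|x\|_*\ge2-\varepsilon,\qquad3\lb x_0,u\rb\ge\|x\|_*-1-\varepsilon,\qquad|\lb x,w\rb|\ge(1-\varepsilon)\|w\| .
\]
Apply \eqref{eq:one} to the pairs $(x_0,u)$ and $(x,w)$ to get
\[
(1-\varepsilon)\|w\|\,\Omega(v)\le\frac{3\|x\|_*}{\|x\|_*-1-\varepsilon}\,C^2\,\Omega(w).
\]
Letting $\varepsilon\to0$ yields $\|w\|\Omega(v)\le6C^2\Omega(w)$. If $v$ interpolates the data and $\wh$ is the endpoint in the hypothesis, then $\|\wh\|\Omega(v)\le6C^2\Omega(\wh)\le6C^3\Omega(v)$.
\end{proof}

\begin{corollary}
If the hypothesis of Theorem \ref{thm:approx} holds for all $m$, then the norm is equivalent to a Euclidean norm up to a factor which depends on $C$ but not on $d$.
\end{corollary}

\begin{proof}
By Corollary \ref{cor:proj}, every subspace of $E^*$ is the range of a projection of norm at most $\lambda=6C^3$. The Banach--Mazur distance from a finite-dimensional space with this property to Euclidean space is bounded by a function of $\lambda$ alone \citep[Sec.~6]{flm}. This distance is the same for $E$ and $E^*$.
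\end{proof}

In the positive direction, the norm itself is always minimized up to a factor which depends only on the number of examples. We prove this by bounding the length of the path. Bounds of this type for Euclidean gradient flow can be found in \citep{gupta}.

\begin{theorem}\label{thm:upper}
For every norm and every data set with $m$ examples, every descent path has length at most $(100^m-1)\|v\|$, where $v$ is any interpolant. In particular, $\|\wh\|\le(100^m-1)\|v\|$.
\end{theorem}

\begin{proof}
The case $v=0$ is trivial, so we scale the labels to make $\|v\|=1$. Let $T$ be the time at which the path first interpolates. Put $F(w)=|r(w)|$ and $\rho(s)=F(w(s))$. For $s<T$, put
\[
\nu(s)=\|\nabla F(w(s))\|_*=\|g(w(s))\|_*/\rho(s).
\]
Then $\nu$ is locally Lipschitz and $\rho'=-\nu$ on $[0,T)$. From $\rho^2=\lb g(w),v-w\rb$ we get
\begin{equation}\label{eq:slope}
\nu(s)\ge\rho(s)/(1+s).
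\end{equation}
For almost every $s<T$, the function $t\mapsto\nu(t)+\lb\nabla F(w(t)),w'(s)\rb$ is nonnegative, vanishes at $t=s$ and is differentiable there. Hence $\nu'=-\lb\nabla^2F(w)w',w'\rb\le0$ almost everywhere, as $F$ is convex. It follows that
\begin{equation}\label{eq:convex}
\nu(t)\le\rho(s)/(t-s)\qquad\text{for }s<t<T .
\end{equation}

Suppose that $T>100^m-1$. For $j=0,\dots,m$, let $\sigma_j=100^j-1$, let $s_j$ maximize $\rho(s)\sqrt{s-\sigma_j}$ over $s\ge\sigma_j$, and put $\ell_j=s_j-\sigma_j$. Then $\sigma_j<s_j<T$ and $\nu(s_j)=\rho(s_j)/(2\ell_j)$. By \eqref{eq:slope} and by maximality, respectively,
\[
\ell_j\le100^j,\qquad\rho(s_j+3\ell_j)\le\rho(s_j)/2 .
\]
Define vectors in $\R^m$ by
\[
\alpha_j=\frac{r(w(s_j))}{\rho(s_j)},\qquad\beta_j=\frac{r(w(s_j))-r(w(s_j+3\ell_j))}{\rho(s_j)} .
\]
Then $\lb\alpha_j,\beta_j\rb\ge1/2$, and $|\lb\alpha_k,\beta_j\rb|\le3/2$ for all $j,k$. For $k>j$ we have $s_k-s_j\ge100^k-2\cdot100^j$, so \eqref{eq:convex} gives
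\[
|\lb\alpha_k,\beta_j\rb|=\frac{|\lb g(w(s_k)),\,w(s_j+3\ell_j)-w(s_j)\rb|}{\rho(s_k)\rho(s_j)}
\le\frac{3\ell_j\,\nu(s_k)}{\rho(s_j)}\le\frac{3\ell_j}{s_k-s_j}\le3.1\cdot100^{j-k}.
\]
Consider the matrix $\bigl(7^{k-j}\lb\alpha_k,\beta_j\rb\bigr)_{k,j=0}^m$. In each row, the absolute values of the off-diagonal entries sum to at most
\[
3.1\sum_{i\ge1}0.07^i+\frac32\sum_{i\ge1}7^{-i}<0.24+0.25<\frac12 .
\]
The matrix is strictly diagonally dominant, so it has rank $m+1$. This is impossible, because the $\alpha_k$ lie in $\R^m$.
\end{proof}

\subsection{Examples}

We now show that exponential growth occurs for the norms used in practice. Put $c_1=c_\infty=2$ and
\[
c_p=c_{p/(p-1)}=\max_{0\le b\le1}\bigl(b^p+b(1-b)^{p-1}\bigr)^{1/p}\qquad\text{for }1<p<2 .
\]
At $b=1-\varepsilon$ the expression in parentheses is $1+\varepsilon^{p-1}-O(\varepsilon)$. So $c_p>1$ for all $p\ne2$, and the maximum is attained with $0<b<1$.

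\begin{theorem}\label{thm:lp}
Let $p\in[1,\infty]$, $p\ne2$, and $n\ge d>m$. For the $\ell_p$ norm on $\R^d$ and for the Schatten $p$-norm on $d\times n$ matrices, $\Gamma_m\ge c_p^m-1$.
\end{theorem}

\begin{proof}
For the $\ell_p$ norms we exhibit regular sequences and use Corollary \ref{cor:proj}.

{\em The case $1<p<2$.} Let $b$ attain the maximum defining $c_p$, and put $\alpha=(1-b)^{1/p}$, $\beta=b^{1/p}$ and $z_0=e_1$. Suppose $z_{k-1}\neq0$ is supported on $\N_k$. Let $\zeta=z_{k-1}/\|z_{k-1}\|$, and let $\zeta^*$ be the functional with the same support for which $\|\zeta^*\|_*=\lb\zeta^*,\zeta\rb=1$. Define
\[
u_k=\alpha\zeta+\beta e_{k+1},\qquad x_k=\alpha^{p-1}\zeta^*+\beta^{p-1}e_{k+1},\qquad z_k=z_{k-1}-\lb x_k,z_{k-1}\rb u_k .
\]
Then $\|u_k\|=\|x_k\|_*=\lb x_k,u_k\rb=1$, so $x_k$ exposes $u_k$ by strict convexity. By induction, $z_{k-1}$ and $e_{k+1}$ lie in $V_{k-1}$, so $u_k\in V_{k-1}$ and $z_k\in V_k$. Thus the sequence is regular and $z_m=e_1-Pe_1$. Moreover,
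\[
z_k=\|z_{k-1}\|\bigl(b\,\zeta-\alpha^{p-1}\beta\,e_{k+1}\bigr),
\]
so $\|z_k\|=c_p\|z_{k-1}\|$. Hence $\|Pe_1\|\ge c_p^m-1$.

{\em The case $2<p<\infty$.} Take the preceding construction for the conjugate exponent and exchange the roles of vectors and functionals. Since $\lb x_j,u_k\rb=0$ for $j<k$, the inputs $u_m,\dots,u_1$ form a regular sequence with maximizers $x_m,\dots,x_1$. Its projection is $P^*$, which has the same norm as $P$.

{\em The case $p=1$.} Repeat the first construction with $u_k=e_{k+1}$ and $x_k=(1-\delta)\zeta^*+e_{k+1}$, where $0<\delta<1$. Again $x_k$ exposes $u_k$, and now $\|z_k\|=(2-\delta)\|z_{k-1}\|$. Let $\delta\to0$.

{\em The case $p=\infty$.} Let $x_k=e_k-\delta\sum_{j>k}e_j$ with $\delta>0$. On $V_{k-1}$ the coordinates $k,\dots,d$ are free, and the others are $O(\delta)$ times the largest of them. So for small $\delta$ the sequence is regular, with $u_k=e_k-\sum_{j>k}e_j+O(\delta)$. For $v=(1,\dots,1)$ and $\delta\to0$,
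\[
Pv\to\sum_{k\in\N_m}2^{k-1}\Bigl(e_k-\sum_{j>k}e_j\Bigr),
\]
because the first $m$ coordinates of this sum equal one. Its last coordinate is $-(2^m-1)$.

{\em Schatten norms.} Place the inputs of an $\ell_p$ data set on the diagonals of $d\times n$ matrices. The gradient is then diagonal, with the same dual norm as before. Taking the diagonal is a contraction from the Schatten $p$-norm to $\ell_p$. So the diagonal of a descent path is a descent path for the vector problem, and its endpoint has no larger norm. Also, an exposed point of the $\ell_p$ ball becomes an exposed matrix. For $1<p<\infty$ this follows from strict convexity, and for $p\in\{1,\infty\}$ the matrix exposes itself. Hence $\Gamma_m$ is at least its value for $\ell_p$.
\end{proof}

The doubling for $p=\infty$ has the same pattern as the worst case of Gaussian elimination with partial pivoting \citep{wilkinson}. Theorems \ref{thm:approx}, \ref{thm:upper} and \ref{thm:lp} together place the best factor over all homogeneous regularizers between $\bigl((c_p^m-1)/6\bigr)^{1/3}$ and $100^m$.

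As a last example, Muon replaces the orthogonal factor of the gradient by a Newton--Schulz approximation. Without momentum, its direction at $G=U\Sigma V^\top$ is
\[
\Phi(G)=Uf(\Sigma/|G|)V^\top,
\]
where $|G|$ is the Frobenius norm and $f$ is an odd polynomial. If $f>0$ on $(0,1]$, this is a scale-free rule, whether or not $f$ is monotone. Suppose it satisfies condition (b) of Theorem \ref{thm:rules}. Then every rank-one matrix is an eigenvector of $M$. Two rank-one matrices with a common factor have a sum of rank at most one, so they share their eigenvalue. Hence $M$ is scalar. Thus, on matrices with at least three entries, such a rule has a nontrivial regularizer only if it always points along the gradient.

\section{Conclusion}

We have shown that, for least squares in dimension at least three, an implicit regularizer is special to Euclidean geometry. This holds among steepest descent methods and among all scale-free update rules. For the $\ell_p$ and Schatten norms with $p\neq2$, even an approximate homogeneous regularizer must lose a factor exponential in the number of examples, and no norm loses more than an exponential factor.

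These are worst-case statements. Our counterexamples use ill-conditioned data, and \eqref{eq:tail} shows that this is necessary for a large overshoot. They do not exclude useful descriptions for well-conditioned random designs. We have also not treated momentum or weight decay. Finally, we do not know whether the constant $100$ in Theorem \ref{thm:upper} can be replaced by $2$, which would make sign descent and spectral descent extremal among all norms.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

The following lemma allows us to dispense with any regularity of $\Omega$. It uses the theorem of Steinhaus that $Z+Z$ contains an interval whenever $Z\subset\R$ is measurable and has positive measure.

\begin{lemma}\label{lem:ray}
Let $d\ge2$, let $\Omega$ satisfy \eqref{eq:geom} and let $u$ be exposed. There is $\lambda_0>0$ such that $\Omega(au)\le\Omega(\lambda au)$ for all $a>0$ and $\lambda\ge\lambda_0$.
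\end{lemma}

\begin{proof}
For any two exposed points $u,\tilde u$, Lemma \ref{lem:path} gives $c,c'>0$ with $\Omega(au)\le\Omega(ca\tilde u)$ and $\Omega(a\tilde u)\le\Omega(c'au)$ for all $a>0$. So it is enough to prove the claim for one exposed point.

By Fubini's theorem, there is a line $x_t=x+tz$ in $E^*$, not through the origin, on which $x_t$ is exposing for almost every $t$. Call such $t$ {\em good}, and let $u_t$ be the point which $x_t$ exposes. The function $h(t)=\|x_t\|_*$ is convex, has a minimum $\delta>0$ and tends to infinity in both directions. Hence there is an interval $I=[s,s']$, with $s$ good and $s'-s<\delta/\|z\|_*$, on which $h$ is not affine. Define
\[
A(t)=\frac{\lb x_s,u_t\rb}{h(s)}\quad(t\in I\text{ good}),\qquad D(t)=\frac{\lb x_t,u_s\rb}{h(t)}\quad(t\in I).
\]
Both take values in $(0,1]$, because $I$ is short. Two applications of \eqref{eq:geom} give
\[
\Omega(au_s)\le\Omega\Bigl(\frac{a\,u_t}{A(t)}\Bigr)\le\Omega\Bigl(\frac{a\,u_s}{A(t)D(t)}\Bigr).
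\]
So, for good $t\in I$, the number $\varphi(t)=-\log A(t)-\log D(t)$ belongs to
\[
S=\{\sigma\ge0:\Omega(au_s)\le\Omega(e^\sigma au_s)\ \ \forall\,a>0\},
\]
a set which is closed under addition.

The number $h(s)A(t)$ is the value at $s$ of the tangent to $h$ at $t$, so $A$ is nonincreasing. The function $D$ is a positive affine function divided by a convex one, so it is quasiconcave. As it is largest at $s$, it is also nonincreasing. With $\psi=-\log D$, we conclude that
\[
|\psi(t)-\psi(t')|\le|\varphi(t)-\varphi(t')|\qquad\text{for good }t,t'\in I .
\]

Let $H\subset I$ be a $\sigma$-compact set of good points which has full measure in $I$. The function $\psi$ is Lipschitz, and it is not constant because $h$ is not affine on $I$. So $\psi(H)$ has positive measure. Since $J$ has a closed graph, $\varphi$ is continuous on $H$, and so $\varphi(H)$ is measurable. By the last display, $\psi(H)$ is a $1$-Lipschitz image of $\varphi(H)$, so $\varphi(H)$ has positive measure too. Thus $S$ contains an interval. Being closed under addition, it contains all sufficiently large numbers.
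\end{proof}

\end{document}
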